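# The extrapolation range of linear estimators of extreme quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Albert, Dutfoy and Girard showed that the Exponential Tail method has a short extrapolation range, shorter than that of the Weissman estimator on part of the Gumbel maximum domain of attraction. We determine how much can be gained by using an arbitrary linear combination of order statistics with deterministic weights. We work under their regularity assumptions, with a tail coefficient only known to lie in an interval $(a,b)$, and with exceedance probabilities such that $np_n\to0$ and $\log(1/p_n)=O(\log n)$. For Weibull-type tails, nothing can be gained. For log-Weibull-type tails, the range of $\log(1/(np_n))$ grows by a factor of order $\log\log n$, with a sharp constant proportional to $2/(\pi(b-a))$. For Pareto-type tails with $b-a<1/2$ and no second-order condition, the critical exponent for $p_n=1/(n(\log n)^r)$ is $r=2/\sin(\pi(b-a))-2$. Explicit estimators reach every level below these thresholds, and finitely many additional derivatives only change the constants. In the last two cases the Weissman estimator goes much further. Under the original assumptions, no estimator can improve the order of its range.

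**Keywords:** Extreme quantiles, Extrapolation, L-statistics, Lower bounds.

**AMS subject classification:** 62G32, 62G30, 62G20.

## 1 Introduction

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations from a distribution function $F$. Consider the quantile $q(p_n)$ exceeded with probability $p_n$, where $np_n\to0$. The Exponential Tail (ET) estimator [5] and the Weissman estimator [18] are

$$\hat q_{\rm ET}=X_{n-k+1,n}+\hat\sigma_n\log\frac{k}{np_n},\qquad \hat q_{\rm W}=X_{n-k+1,n}\Big(\frac{k}{np_n}\Big)^{\hat\gamma_n},$$

where $\hat\sigma_n$ and $\hat\gamma_n$ are the mean excess and the mean log-excess of the $k$ largest observations over $X_{n-k+1,n}$. Albert, Dutfoy and Girard [2] studied the deterministic errors of both methods. To describe their results, put

$$\varphi(x)=q(e^{-x}),\qquad K_1(x)=\frac{x\varphi'(x)}{\varphi(x)},\qquad \delta_n=1-\frac{\log n}{\log(1/p_n)}.$$

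They assume that $K_1$ is regularly varying and that $K_1'$ is ultimately monotone. They then split the Gumbel maximum domain of attraction (MDA) according to the limit $\ell_1$ of $K_1$:

- In MDA$_1$, where $\ell_1\in\{0,1\}$, the relative ET error vanishes for all polynomially small $p_n$.
- In MDA$_2$, where $\ell_1$ is any other finite number, it can vanish only if $\delta_n\to0$.
- In MDA$_3$, where $\ell_1=\infty$, it can vanish only if $\delta_nK_1(\log n)\to0$.

For log-Weibull tails, which lie in MDA$_3$, the Weissman approximation needs only $\delta_n^2K_1(\log n)\to0$. The two errors have opposite signs there, and a compromise between the methods is suggested in [2, Section 4].

The ET approximation is a first-order Taylor expansion of $\varphi$, so several repairs come to mind. One can expand to a higher order, as in the Quadratic Tail method [5]. One can also combine several thresholds to cancel the leading error, or fit the quantile plot by least squares on a larger basis. Like ET itself, these procedures are *linear estimators*:

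$$\hat q_n=\sum_{i=1}^n w_{i,n}X_{i,n},\qquad w_{i,n}\in\mathbb R\text{ deterministic}.\tag{1}$$

We find the range of this whole class, with no restriction on the number, signs or sizes of the weights.

For instance, suppose that $K_1(x)\sim g\sqrt{x/2}$, as for a lognormal distribution with log-scale parameter $g$. Suppose also that $K_1'$ is ultimately monotone and that $g\in(a,b)$ is unknown. If

$$\log\frac1{np_n}\sim c\,\sqrt{2\log n}\,\log\log n,$$

then a consistent linear estimator exists when $c<1/(\pi(b-a))$, and none exists when $c>1/(\pi(b-a))$. On the same scale, ET stops at $o(\sqrt{\log n})$, while the Weissman estimator reaches $o((\log n)^{3/4})$.

Earlier lower bounds in extreme-value theory [10, 11, 12] concern the accuracy of arbitrary estimators for heavy tails. De Valk [8, Proposition 1] gave a necessary condition for the exponential approximation to hold at orders $n^{-\tau}$. He also built a nonlinear estimator that is consistent at these orders for Weibull-type tails [8, Theorem 4]. Linear procedures are known to be inefficient on some nonconvex classes in Gaussian models [7]. We know of no earlier determination of the range of the class (1).

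On the analytic side, logarithmic ranges and potential theory are familiar in stable extrapolation [3, 9]. The closest result is that of Brown and Grabovsky [6], who obtain the exponent $\frac2\pi\arcsin(1/x)$ for completely monotone functions in their direction of decay. The same harmonic measure appears below, where the extrapolation is in the direction of growth. Our estimator uses Carleman's method of quenching functions [1]. Our lower bounds combine a comparison argument from weighted potential theory [15] with a randomized uniform boundedness argument in the spirit of [16].

Section 2 sets up the model and states two general propositions. Sections 3 and 4 apply them to the Gumbel and Fréchet domains, and Section 5 turns to nonlinear estimators. Section 6 contains the proofs, which use five lemmas from the Appendix.

## 2 Theoretical framework

Write $L_n=\log n$, $y_n=\log(1/p_n)$ and $t_n=y_n-L_n$, so that $\delta_n=t_n/y_n$. Two assumptions are in force throughout.

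**(B1)** $t_n\to\infty$ and $y_n=O(L_n)$.

**(B2)** A reference function $\kappa$ of index $\theta$ is given. Either $\kappa\equiv1$ ($\theta=0$), or $\kappa$ is regularly varying with index $\theta\in(0,1)$, or $\kappa(x)=x$ ($\theta=1$).

Fix $0\le a<b<\infty$ and an integer $m\ge1$. Let $\mathcal C_m$ be the set of distributions on $(0,\infty)$ such that $\varphi$ is $m+1$ times differentiable, $\varphi'>0$, and

$$K_1^{(m)}\text{ is ultimately monotone},\qquad K_1(x)/\kappa(x)\to g\ \text{ for some } g\in(a,b).$$

We identify a distribution with its function $\varphi$. The classes decrease with $m$. The class $\mathcal C_1$ corresponds to assumptions (A2)–(A4) of [2], with the order of $K_1$ prescribed.

An estimator is *consistent on $\mathcal C_m$* if $\hat q_n/q(p_n)\to1$ in probability for each fixed distribution in $\mathcal C_m$. It may depend on $\kappa,a,b,m$ and $(p_n)$. No uniformity is required, so each negative result below gives a single distribution on which the estimator fails. Put $\kappa_n=\kappa(L_n)$ and, when $\theta>0$,

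$$R=\limsup_{n\to\infty}\frac{\delta_n\kappa_n}{\log\kappa_n}.$$

Only the asymptotic equivalence class of $\kappa$ matters. By the smooth variation theorem [4, Theorem 1.8.2], we may assume that $\kappa(x)=x\lambda(x)$, where $\lambda$ is positive and $C^\infty$ on $[0,\infty)$, and that $x^j\kappa^{(j)}(x)/\kappa(x)\to\theta(\theta-1)\cdots(\theta-j+1)$ for all $j\ge1$. We take $\lambda\equiv1$ if $\theta=1$, and $\lambda(x)=1/x$ on $[1,\infty)$ if $\theta=0$. Then $\lambda$ is bounded and $(-1)^m\kappa^{(m+1)}\ge0$ ultimately. Moreover, by these limits and Potter's bounds,

$$|\lambda^{(j)}|\le C_j\lambda^{j+1},\qquad \kappa(u)\min(1,x/u)\le C\kappa(x)\quad(u,x>0).\tag{2}$$

Here and below, $C$ is a constant that may change from line to line. With $\Psi(x)=\int_0^x\lambda$, the function $\varphi_g=e^{g\Psi}$ belongs to $\mathcal C_m$ for every $g\in(a,b)$.

We realize all samples as $X_i=\varphi(E_i)$, using one sequence of independent standard exponential variables. To the weights in (1) we attach $S_{i,n}=\Psi(E_{i,n})-\Psi(y_n)$ and

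$$W_n(z)=\sum_{i=1}^nw_{i,n}e^{zS_{i,n}},\qquad N_n(\sigma)^2=\int_{\mathbb R}\frac{|W_n(\sigma+iv)|^2}{(1+v^2)^{m+4}}\,dv .$$

Consistency at $\varphi_g$ means that $W_n(g)\to1$ in probability. The first proposition shows that consistency also constrains $W_n$ away from the real axis.

**Proposition 1 (Constraints on the weights)**

*(i) If (1) is consistent on $\mathcal C_m$, then $N_n(\sigma)=O_P(\kappa_n^m)$ for every $\sigma>a$.*

*(ii) If $\theta=1$ and (1) is consistent at $\varphi_g$ for some $g>0$, then $N_n(\sigma)=O_P(e^{-(\sigma-g)t_n})$ for every $\sigma>g+1/2$.*

Part (i) reflects the extrapolation error and part (ii) the sampling error. We now construct weights that nearly exhaust both constraints. For $s\in[0,1)$, let $\zeta_0=\sqrt{1-s^2}$ and, with the principal branch,

$$\Theta_s(\zeta)=\frac2\pi\int_0^1\arcsin\frac{\zeta}{\sqrt{1-s^2u^2}}\,du .$$

Then $\Theta_s'(0)=2\arcsin(s)/(\pi s)$, which is read as $2/\pi$ when $s=0$. Given $0<\nu<\Theta_s'(0)$, put

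$$\epsilon=\frac{\Theta_s'(0)-\nu}{3},\qquad Z=e^{2/\epsilon},\qquad \Lambda_n=m\log\kappa_n,\qquad D_n=t_n+2\Lambda_n,$$

$$\omega_n(\zeta)=\frac{(1+\zeta)^{-\epsilon\Lambda_n}}{\pi\zeta}\operatorname{Im}e^{\Lambda_n\Theta_s(\zeta+i0)},\qquad k_n(\zeta)=\lceil np_ne^{D_n\zeta}\rceil,$$

and define

$$\hat q_{\rm L}=\int_{\zeta_0}^{Z}X_{n-k_n(\zeta)+1,n}\;e^{a\lambda(y_n)D_n\zeta}\,\omega_n(\zeta)\,d\zeta.\tag{3}$$

This estimator has the form (1). When $s=0$, the imaginary part in $\omega_n$ is simply $\kappa_n^m\sin(\frac2\pi\Lambda_n\operatorname{arccosh}\zeta)$.

**Proposition 2 (An explicit linear estimator)** *Suppose that $\theta>0$ and that, for large $n$,*

$$(b-a)\lambda(y_n)D_n\le\nu\Lambda_n\qquad\text{and}\qquad sD_n\le2\Lambda_n.\tag{4}$$

*Then $\hat q_{\rm L}$ is well defined for large $n$ and consistent on $\mathcal C_m$.*

## 3 Application to the Gumbel domain

In MDA$_1$, the ET approximation already covers the whole range (B1). We therefore begin with $\theta=0$. In this case $\mathcal C_m$ consists of Weibull-type tails, and it lies in MDA$_2$ if $1\notin(a,b)$.

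**Theorem 1 (Weibull-type tails)** *Let $\theta=0$. A linear estimator consistent on $\mathcal C_m$ exists if and only if $\delta_n\to0$.*

The restriction found for ET in [2, Theorem 1(ii)] thus applies to all linear estimators, however short the interval $(a,b)$ and however large $m$.

For $0<\theta<1$, the class lies in MDA$_3$ and an improvement becomes possible.

**Theorem 2 (Log-Weibull-type tails)** *Let $0<\theta<1$ and*

$$R^*=\frac{2m}{\pi(b-a)}.$$

*(i) If $R<R^*$, then $\hat q_{\rm L}$, with $s=0$ and $\nu$ close enough to $2/\pi$, is consistent on $\mathcal C_m$.*

*(ii) If $R>R^*$, then no linear estimator is consistent on $\mathcal C_m$.*

The condition $\delta_n\kappa_n\to0$ of [2, Theorem 1(iii)] can therefore be relaxed to $\delta_n\kappa_n\le c\log\kappa_n$ for every $c<R^*$, and for no $c>R^*$. Each additional derivative adds the same amount to $R^*$.

## 4 Application to the Fréchet domain

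When $\theta=1$, the members of $\mathcal C_m$ belong to MDA(Fréchet) with tail index $g\in(a,b)$. The sampling error now affects the constant.

**Theorem 3 (Pareto-type tails)** *Let $\theta=1$. For $b-a\le1/2$, put*

$$R^*=2m\Big(\frac1{\sin(\pi(b-a))}-1\Big).$$

*(i) If $b-a<1/2$ and $R<R^*$, then $\hat q_{\rm L}$, with $s=\sin(\pi(b-a))$ and $\nu$ close enough to $\Theta_s'(0)$, is consistent on $\mathcal C_m$.*

*(ii) If $b-a\le1/2$ and $R>R^*$, then no linear estimator is consistent on $\mathcal C_m$.*

*(iii) If $b-a>1/2$, then no linear estimator is consistent on $\mathcal C_m$, whatever the value of $R$.*

The order $p_n=1/(n(\log n)^r)$ corresponds to $R=r$. Take $m=1$ and the running example $p_n=1/(n\log n)$ of [2]. The critical length of the interval of tail indices is then $\pi^{-1}\arcsin(2/3)\approx0.232$.

**Remark 1** The class $\mathcal C_m$ carries no second-order condition of the kind used in [2, Theorem 3(i)], and part (ii) makes no claim under such a condition. Theorems 2 and 3 leave the case $R=R^*$ open. The estimator (3) has large oscillating weights: it establishes sharpness, and no finite-sample advantage is claimed for it.

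## 5 Comparison with the Weissman estimator

**Theorem 4 (Range of arbitrary estimators)** *Let $0<\theta\le1$.*

*(i) If $\delta_n^2\kappa_n\to0$, then $\hat q_{\rm W}$ with $k=\lceil L_n^4\rceil$ is consistent on $\mathcal C_1$.*

*(ii) If $\limsup\delta_n^2\kappa_n=\infty$, then no estimator, linear or not, is consistent on $\mathcal C_1$.*

For $\theta<1$, part (i) is essentially the sufficiency in [2, Theorem 3(iii)] with the sampling error included. Together with Theorems 2 and 3, it shows that the Weissman estimator goes further on $\mathcal C_1$ than any linear estimator does on any of the smaller classes $\mathcal C_m$. Part (ii) shows that a compromise between the two methods cannot enlarge the order of the Weissman range on $\mathcal C_1$.

The most natural compromise in fact shortens the range. Apply a linear estimator after a power transformation with fixed exponent $u>0$ (see [17] for such transformations):

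$$\hat q_n=\Big(\sum_i w_{i,n}X_{i,n}^u\Big)_+^{1/u}.$$

With the ET weights, this is $\hat q_{\rm ET}$ for $u=1$, and it tends to $\hat q_{\rm W}$ as $u\to0$. Replacing $X$ by $X^u$ multiplies $K_1$ by $u$. Hence Theorems 1–3 hold for these estimators with $(ua,ub)$ in place of $(a,b)$. For $\theta>0$, they all require $\delta_n=O(\log\kappa_n/\kappa_n)$. Table 1 summarizes the ranges.

| Tails | ET approximation [2] | Linear estimators | All estimators |
|---|---|---|---|
| Weibull type, $\kappa=1$ | $o(L)$ | $o(L)$ | $O(L)$ suffices [8] |
| Lognormal type, $\kappa=\sqrt{x/2}$ | $o(\sqrt L)$ | threshold $\dfrac{\sqrt{2L}\,\log L}{\pi(b-a)}$ | $o(L^{3/4})$ suffices, $O(L^{3/4})$ is necessary |
| Pareto type, $\kappa=x$, $b-a<\frac12$ | none | threshold $\Big(\dfrac2{\sin(\pi(b-a))}-2\Big)\log L$ | $o(\sqrt L)$ suffices, $O(\sqrt L)$ is necessary |

Table 1: Admissible size of $\log(1/(np_n))$ on $\mathcal C_1$, with $L=\log n$.

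## 6 Proofs of main results

Write $T_nf=\sum_iw_{i,n}f(E_{i,n})$, so that $\hat q_n=T_n\varphi$. Put $h_n=\Psi(y_n)-\Psi(L_n)$ and $\hat h_n=-S_{n,n}$. Since $\log(y_n/L_n)\ge\delta_n$ and $E_{n,n}=L_n+O_P(1)$,

$$h_n\ge(1+o(1))\delta_n\kappa_n,\qquad \hat h_n=h_n+O_P(\lambda(L_n)),\qquad \mathbb P(\hat h_n>0)\to1.\tag{5}$$

Let $\chi$ be a smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\xi$ be a real centered stationary Gaussian process, independent of $(E_i)$, with covariance $u\mapsto\int e^{ivu}(1+v^2)^{-m-4}dv$. Its spectral moment of order $2(m+3)$ is finite. By Sobolev's inequality, it has $C^{m+2}$ paths whose $C^{m+2}[0,1]$ norm is square integrable. Stationarity and the Borel–Cantelli lemma then give, for every $\eta>0$,

$$\Xi_\eta:=\max_{j\le m+2}\sup_{u\in\mathbb R}e^{-\eta|u|}|\xi^{(j)}(u)|<\infty\quad\text{a.s.}$$

**Proof of Proposition 1.** (i) Suppose that the conclusion fails. There are then $n_1<n_2<\cdots$ such that

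$$\inf_j\mathbb P\big(N_{n_j}(\sigma)>j^3\kappa_{n_j}^m\big)>0.\tag{6}$$

Choose $g>a$ and $\eta>0$ with $g+3\eta\le\min(\sigma,b)$. Apply Lemma 2 with

$$\rho(u)=\sum_{j\ge1}\frac1{2j^2}\exp\big(-\eta|u-\Psi(y_{n_j})|\big).$$

It provides a function $\varphi_*$ and a Banach space $\mathcal B$.

Let $f\in\mathcal B$. Both $\varphi_*$ and $\varphi_*(1+cf)$ belong to $\mathcal C_m$ for small $c>0$, and $f(y_n)\to0$. Subtracting the two consistency statements yields

$$Q_nf:=T_n(\varphi_*f)/\varphi_*(y_n)\to0\quad\text{in probability}.$$

Each $Q_n$ is a continuous linear map from $\mathcal B$ to the space of random variables with convergence in probability. A pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous [14, Theorem 2.6]. Therefore

$$\lim_{A\to\infty}\sup_n\sup_{\|f\|\le1}\mathbb P(|Q_nf|>A)=0.\tag{7}$$

For $n=n_j$, write $u=\Psi(x)-\Psi(y_n)$ and define

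$$f_n(x)=\frac{\varphi_*(y_n)}{\varphi_*(x)}\,\chi(u)e^{\sigma u}\xi(u).$$

This function vanishes for $u\ge1$. For $u\le1$, Lemma 2(i), (2) and the chain rule give

$$|f_n^{(l)}(x)|\le C\,\Xi_\eta\,\lambda(x)^le^{-(\sigma-g-2\eta)|u|}\le C\,\Xi_\eta\,\lambda(x)^le^{-\eta|u|},\qquad l\le m+2.$$

On the same set $x\le Cy_n$, so $1+\kappa(x)\le C\kappa_n$. Also $\rho(\Psi(x))\ge e^{-\eta|u|}/(2j^2)$. Thus $\|f_n\|\le C\,\Xi_\eta\, j^2\kappa_n^m$.

Conditioning on $\xi$ and using (7), we obtain $Q_nf_n=O_P(j^2\kappa_n^m)$. On $\{\hat h_n>0\}$ we have $Q_nf_n=\sum_iw_{i,n}e^{\sigma S_{i,n}}\xi(S_{i,n})$. Lemma 3(i) now gives $N_{n_j}(\sigma)=O_P(j^2\kappa_{n_j}^m)$, which contradicts (6).

(ii) We use local perturbations of the Pareto distribution, as in [10, 11]. Put $d=\sigma-g$ and choose $\eta>0$ with $d-\eta>1/2$. Fix $A>0$ and a path of $\xi$ with $\Xi_\eta<\infty$. The function

$$f_n(x)=\chi(x-L_n-A)\,e^{d(x-L_n)}\,\xi(x-L_n)$$

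satisfies $|f_n|+|f_n'|\le Ce^{(d-\eta)(x-L_n)}\mathbb I\{x\le L_n+A+1\}$. For any sequence $c_n\to0$, let

$$v_n(x)=\frac1g\log\frac{1+c_nf_n(x)}{1+c_nf_n(0)}.$$

For large $n$ we have $|v_n'|\le1/2$, so $x\mapsto x+v_n(x)$ is an increasing bijection of $[0,\infty)$. Integration by parts gives $\mathbb Ev_n(E_1)=\mathbb Ev_n'(E_1)$. The Kullback–Leibler divergence of the law of $E_1+v_n(E_1)$ from that of $E_1$ is therefore

$$\mathbb E\big[v_n(E_1)-\log(1+v_n'(E_1))\big]\le\mathbb E\big[v_n'(E_1)^2\big]=O(c_n^2/n).$$

By Pinsker's inequality, the $n$-samples generated by $\varphi_g$ and by $\varphi_g(1+c_nf_n)/(1+c_nf_n(0))$ are at total variation distance $o(1)$. So the estimator divided by $\varphi_g(y_n)$ tends to $1$ in probability for both samples. By linearity, $c_nT_n(\varphi_gf_n)/\varphi_g(y_n)\to0$ in probability.

Since $(c_n)$ is arbitrary, $T_n(\varphi_gf_n)/\varphi_g(y_n)=O_P(1)$ given $\xi$. By dominated convergence, this also holds unconditionally. On $\{E_{n,n}\le L_n+A\}$, an event of probability at least $1-e^{-A}$, this ratio equals

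$$e^{dt_n}\sum_iw_{i,n}e^{\sigma S_{i,n}}\xi(S_{i,n}+t_n).$$

As $A$ is arbitrary, the last sum is $O_P(e^{-dt_n})$, and Lemma 3(i) applies. ∎

**Proof of Proposition 2.** Let $\varphi\in\mathcal C_m$, $\psi=\log\varphi$ and $x_n(\zeta)=y_n-D_n\zeta$. By (4), $D_n/y_n=O(\Lambda_n/\kappa_n)\to0$. Hence $x_n(\zeta)\sim y_n$ uniformly on $[\zeta_0,Z]$, and $k_n(\zeta)=\lceil ne^{-x_n(\zeta)}\rceil\le n$ for large $n$.

Consider the entire function

$$G_n(\zeta)=\exp\Big(a\lambda(y_n)D_n\zeta+\sum_{j=1}^m\frac{\psi^{(j)}(y_n)}{j!}(-D_n\zeta)^j\Big).$$

For large $n$, (4) gives $0\le(\psi'(y_n)-a\lambda(y_n))D_n\le\nu\Lambda_n$. By Lemma 1, the terms with $j\ge2$ are $O(\Lambda_n^2/\kappa_n)$ on $|\zeta|\le Z$. Thus $|G_n(\zeta)|\le2\exp(\nu\Lambda_n\max(0,-\operatorname{Re}\zeta))$ on this disc for large $n$. Lemma 5(ii) yields

$$\int_{\zeta_0}^ZG_n(\zeta)\,\omega_n(\zeta)\,d\zeta\to1.\tag{8}$$

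Put $\vartheta(\zeta)=\operatorname{Re}\Theta_s(\zeta+i0)$. By Lemma 5(i) and the second condition in (4),

$$k_n(\zeta)\ge e^{2\Lambda_n-D_n(1-\zeta)}\ge e^{2\Lambda_n\vartheta(\zeta)},\qquad 0<\vartheta(\zeta_0)\le\vartheta(\zeta)\le1.$$

Let $Y_n(\zeta)=E_{n-k_n(\zeta)+1,n}-x_n(\zeta)$. In Rényi's representation, $E_{n-k+1,n}=\sum_{j=k}^nE_j'/j$ with independent standard exponential variables $E_j'$. Its mean is $\log(n/k)+O(1/k)$ and its variance is at most $2/k$. It follows that

$$\mathbb E|Y_n(\zeta)|\le Ck_n(\zeta)^{-1/2}\le Ce^{-\Lambda_n\vartheta(\zeta)}.$$

By Kolmogorov's maximal inequality, the event $\Omega_n=\{\sup_\zeta|Y_n(\zeta)|\le1\}$ has probability tending to one.

By Lemma 1, the Taylor expansion of $\psi(x_n(\zeta))$ of order $m$ at $y_n$ has remainder $O(\kappa_n(D_n/y_n)^{m+1})=O(\Lambda_n^{m+1}e^{-\Lambda_n})$. Since $\psi'$ is ultimately bounded, we have on $\Omega_n$

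$$\Big|\frac{X_{n-k_n(\zeta)+1,n}}{q(p_n)}e^{a\lambda(y_n)D_n\zeta}-G_n(\zeta)\Big|\le C\big(\Lambda_n^{m+1}e^{-\Lambda_n}+|Y_n(\zeta)|\big).$$

Finally, $|\omega_n(\zeta)|\le C(1+\zeta_0)^{-\epsilon\Lambda_n}e^{\Lambda_n\vartheta(\zeta)}$. Consequently

$$\mathbb E\Big[\Big|\frac{\hat q_{\rm L}}{q(p_n)}-\int_{\zeta_0}^ZG_n\,\omega_n\Big|\,\mathbb I_{\Omega_n}\Big]\le C\Lambda_n^{m+1}(1+\zeta_0)^{-\epsilon\Lambda_n}\to0.$$

Together with (8), this proves the result. ∎

The next three proofs share a *selection argument*. If (1) is consistent on $\mathcal C_m$, dominated convergence shows that $\int_a^b\min(1,|W_n(g)-1|)\,dg\to0$ in mean. Given events whose probabilities stay bounded away from zero, we can therefore select one outcome in each so that the resulting deterministic functions $W_n$ tend to $1$ in measure on $(a,b)$.

**Proof of Theorem 1.** If $\delta_n\to0$, the sample maximum is consistent. Indeed, with probability tending to one, $|\log(X_{n,n}/q(p_n))|\le b|\log(y_n/E_{n,n})|$, and this bound is $o_P(1)$.

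Conversely, suppose that (1) is consistent and that $\delta_n\ge2c>0$ along a subsequence. Fix $\sigma\in(a,b)$. By Proposition 1(i) and (5), there is $A$ such that $\{N_n(\sigma)\le A,\ \hat h_n\ge c\}$ ultimately has probability at least $1/2$ along the subsequence. Select outcomes in these events. By Lemma 3(ii),

$$|W_n(z)|\le A|1+z|^{m+4}(\operatorname{Re}z-\sigma)^{-1/2}e^{-c(\operatorname{Re}z-\sigma)},\qquad\operatorname{Re}z>\sigma.$$

By Montel's theorem, a further subsequence converges locally uniformly on this half-plane. The limit equals $1$ on $(\sigma,b)$, hence everywhere. This contradicts the bound as $z\to+\infty$. ∎

**Proof of Theorem 2.** (i) Here $\delta_n\to0$, $\lambda(y_n)t_n\sim\delta_n\kappa_n$ and $\lambda(y_n)\to0$. Hence

$$\limsup\,(b-a)\lambda(y_n)D_n/\Lambda_n=(b-a)R/m<2/\pi,$$

and Proposition 2 applies with $s=0$.

(ii) Suppose that (1) is consistent, and choose $R'\in(R^*,R)$. By (5), $h_n\ge R'\log\kappa_n$ along a subsequence. Fix $a<\sigma_0<\sigma<b$, $m'>m$ and $B>\max(b,m'/R')$. Define

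$$V_n(z)=\frac{W_n(\sigma+z)}{(1+\sigma+z)^{m+4}},\qquad M_n=m'\log\kappa_n.$$

Apply Proposition 1(i) and Lemma 3(ii) at $\sigma_0$, and use (5). With probability tending to one along the subsequence,

$$\sup_{\operatorname{Re}z=0}|V_n(z)|\le e^{M_n},\qquad\sup_{\operatorname{Re}z=B}|V_n(z)|\le e^{M_n-Bh_n}\le e^{-(BR'/m'-1)M_n}.\tag{9}$$

Select outcomes in these events. Then $V_n(x)\to(1+\sigma+x)^{-m-4}$ in measure on $(0,b-\sigma)$, and Lemma 4 gives

$$\frac{BR'}{m'}\sin\frac{\pi(b-\sigma)}{2B}\le1.$$

Letting $B\to\infty$, $m'\downarrow m$ and $\sigma\downarrow a$ yields $R'\le R^*$, a contradiction. ∎

**Proof of Theorem 3.** (i) Here $\lambda\equiv1$ and $t_n\sim\delta_n\kappa_n$, so $\limsup D_n/\Lambda_n=2+R/m<2/s$. Since $\Theta_s'(0)=2(b-a)/s$, both conditions in (4) hold for $\nu$ close to $\Theta_s'(0)$.

For the other two parts, suppose that (1) is consistent. We have $\hat h_n=t_n+O_P(1)$. Let $g\in(a,b)$ and $\sigma_1>g+1/2$. Applying Proposition 1(ii) and Lemma 3(ii) at a point of $(g+1/2,\sigma_1)$ gives

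$$\sup_{\operatorname{Re}z=\sigma_1}\frac{|W_n(z)|}{|1+z|^{m+4}}=O_P\big(e^{-(\sigma_1-g)t_n}\big).\tag{10}$$

(ii) Define $R'$, the subsequence, $\sigma$, $m'$, $V_n$ and $M_n$ as in the previous proof. The first bound in (9) still holds. Use (10) with $g\in(a,\sigma)$ and $\sigma_1=\sigma+1/2$. Since $t_n=h_n$, with probability tending to one along the subsequence,

$$\sup_{\operatorname{Re}z=1/2}|V_n(z)|\le e^{-t_n/2}\le e^{-R'M_n/(2m')}.$$

After selecting outcomes, Lemma 4 with $B=1/2$ gives $(1+R'/(2m'))\sin(\pi(b-\sigma))\le1$. Letting $m'\downarrow m$ and $\sigma\downarrow a$ yields $R'\le R^*$, a contradiction.

(iii) Take both $g$ and $\sigma_1>g+1/2$ in $(a,b)$. By (10), $W_n(\sigma_1)\to0$ in probability. This contradicts consistency at $\varphi_{\sigma_1}$. ∎

**Proof of Theorem 4.** (i) Let $\psi=\log\varphi$. By Lemma 1, $\psi'$ is bounded and $|\psi''|\le C\kappa_n/L_n^2$ on $[L_n/2,\infty)$. The variable $\hat x=E_{n-k+1,n}$ equals $\log(n/k)+O_P(k^{-1/2})$, and the $k-1$ excesses over it form a standard exponential sample. Taylor's formula gives $\hat\gamma_n=\psi'(\hat x)+O_P(k^{-1/2}+\kappa_n/L_n^2)$, and then

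$$\log\frac{\hat q_{\rm W}}{q(p_n)}=O_P\Big(\frac{t_n+\log k}{\sqrt k}+\frac{\kappa_n(t_n+\log k)^2}{L_n^2}\Big)=o_P(1).$$

(ii) Choose $n_1<n_2<\cdots$ with $\delta_{n_j}^2\kappa_{n_j}\ge j^3$. For each $j$, write $L,t,y$ for the values at $n_j$. Let $\mu_{j,0}$ and $\mu_{j,1}$ be continuous probability densities supported in $[y,2y]$ and $[L+t/3,L+2t/3]$ respectively, and put

$$J_{j,i}(x)=\lambda(y)\int\min(x,u)\,\mu_{j,i}(u)\,du.$$

These functions are bounded, concave and $C^1$, with uniformly bounded derivatives. By (2), they are at most $C\kappa$.

Fix $g\in(a,b)$. For $\iota\in\{0,1\}^{\mathbb N}$, define $\varphi^\iota$ by $\varphi^\iota(0)=1$ and $K_1=g\kappa+\sum_jj^{-2}J_{j,\iota_j}$. Then $K_1$ is $C^1$ and ultimately concave, and $K_1\sim g\kappa$ by dominated convergence. So $\varphi^\iota\in\mathcal C_1$.

Changing $\iota_j$ leaves $\varphi^\iota$ unchanged on $[0,L+t/3]$. It therefore leaves the sample of size $n_j$ unchanged outside an event of probability at most $e^{-t/3}$. On the other hand, it changes $\log\varphi^\iota(y)$ by at least

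$$\frac{\lambda(y)}{j^2}\int_{L+2t/3}^y\frac{x-L-2t/3}{y}\,dx=\frac{\kappa(y)\,\delta_{n_j}^2}{18j^2}\to\infty.$$

Let the $\iota_j$ be independent fair bits. Any estimator then satisfies $\mathbb P(|\hat q_{n_j}/q(p_{n_j})-1|\le1/2)\le1/2+o(1)$. If it were consistent at every $\varphi^\iota$, dominated convergence would make this probability tend to one. ∎

## Appendix: Auxiliary results

**Lemma 1** *If $\varphi\in\mathcal C_m$, then $(\log\varphi)^{(j)}(x)=O(\kappa(x)/x^j)$ as $x\to\infty$, for $1\le j\le m+1$.*

**Proof.** An ultimately monotone function ultimately has a constant sign. Hence $K_1^{(j)}$ is ultimately monotone for every $j\le m$. For $1\le j\le m$ and large $x$, the value $K_1^{(j)}(x)$ therefore lies between the difference quotients of $K_1^{(j-1)}$ on $[x/2,x]$ and on $[x,2x]$. By induction, $K_1^{(j)}(x)=O(\kappa(x)/x^j)$. It remains to differentiate $(\log\varphi)'(x)=K_1(x)/x$. ∎

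The second lemma finds a ball of perturbations inside $\mathcal C_m$, despite the one-sided monotonicity constraint.

**Lemma 2** *Let $a<g<g+\eta<b$. Let $\rho:[0,\infty)\to(0,1]$ be continuous and integrable, with limit $0$ at infinity. Put $r=\rho(\Psi)(1+\kappa)^{-m}$, and let $\mathcal B$ be the Banach space of $f\in C^{m+2}[0,\infty)$ such that*

$$\|f\|:=\max_{j\le m+2}\sup_{x\ge0}\frac{|f^{(j)}(x)|}{r(x)\lambda(x)^j}<\infty.$$

*There exists $\varphi_*=e^{\psi_*}\in C^{m+2}[0,\infty)$ such that:*

*(i) $g\lambda\le\psi_*'\le(g+\eta)\lambda$, and $|\psi_*^{(j)}|\le C\lambda^j$ for $1\le j\le m+2$;*

*(ii) $\varphi_*(1+f)\in\mathcal C_m$ whenever $\|f\|$ is small enough.*

**Proof.** The function $\mu(u)=\rho(\Psi(u))\lambda(u)\min(1,(u-1)_+)$ is continuous and integrable. Put

$$J(x)=\int_1^\infty\kappa(u)\big[1-(1-x/u)_+^m\big]\mu(u)\,du.$$

The bracket lies between $0$ and $m\min(1,x/u)$. By (2), $0\le J\le C\kappa$, and by dominated convergence $J/\kappa$ has a limit at infinity. On $[0,1]$, $J$ is a polynomial vanishing at $0$. Differentiating and using (2) again, we find that $J\in C^{m+1}$, that $J^{(j)}=O(\kappa/x^j)$ for $j\le m$, and that

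$$(-1)^mJ^{(m+1)}(x)=m!\,\kappa(x)^2x^{-m-1}\rho(\Psi(x)),\qquad x\ge2.\tag{11}$$

Define $\psi_*(x)=g\Psi(x)+c\int_0^xJ(u)\,du/u$, with $c>0$ so small that $cJ\le\eta\kappa$. At infinity, $\psi_*^{(j)}=O(\kappa/x^j)$ for $1\le j\le m+1$, and $\psi_*^{(m+2)}=O(\kappa^2/x^{m+2})$. Since $\kappa$ is ultimately bounded away from zero, (i) follows.

Let $\|f\|\le1/2$ and $v=\log(1+f)$. As $r\le1$, we have $|v^{(j)}|\le C\|f\|r\lambda^j$ for $j\le m+2$. Thus $\psi_*'+v'>0$ when $\|f\|$ is small. The function $K_1$ of $\varphi_*(1+f)$ is $g\kappa+cJ+xv'$, and $xv'=o(\kappa)$. So $K_1/\kappa$ has a limit in $[g,g+\eta]$. For $x\ge2$,

$$|(xv')^{(m+1)}|=|xv^{(m+2)}+(m+1)v^{(m+1)}|\le C\|f\|\,\kappa^2x^{-m-1}\rho(\Psi).$$

Comparison with (11) shows that $(-1)^mK_1^{(m+1)}\ge0$ ultimately, provided $\|f\|$ is small. ∎

**Lemma 3** *Let $\sigma>0$.*

*(i) Let $u_n\in\mathbb R$ and $A_n>0$ be deterministic. If $\sum_iw_{i,n}e^{\sigma S_{i,n}}\xi(S_{i,n}+u_n)=O_P(A_n)$ along a subsequence, then $N_n(\sigma)=O_P(A_n)$ along it.*

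*(ii) For $\operatorname{Re}z>\sigma$,*

$$|W_n(z)|\le N_n(\sigma)\,|1+z|^{m+4}(\operatorname{Re}z-\sigma)^{-1/2}e^{-(\operatorname{Re}z-\sigma)\hat h_n}.$$

**Proof.** (i) Given $(E_i)$, the sum is centered Gaussian with variance $N_n(\sigma)^2$. Its absolute value is thus at least $N_n(\sigma)$ with conditional probability greater than $1/4$.

(ii) Since $S_{i,n}+\hat h_n\le0$, the function $W_n(z)e^{(z-\sigma)\hat h_n}(1+z)^{-m-4}$ is holomorphic and $O(|z|^{-m-4})$ on $\operatorname{Re}z\ge\sigma$. Its $L^2$ norm on the boundary line is at most $N_n(\sigma)$. Apply Cauchy's formula on that line, followed by the Cauchy–Schwarz inequality. ∎

The last two lemmas produce the sharp constants, for the lower and the upper bounds respectively.

**Lemma 4** *Let $0<c<B$, $\beta\ge0$ and $M_n\to\infty$. Let $V_n$ be holomorphic near the strip $0\le\operatorname{Re}z\le B$ and bounded on it. Suppose that $|V_n|\le e^{M_n}$ on $\operatorname{Re}z=0$ and $|V_n|\le e^{-\beta M_n}$ on $\operatorname{Re}z=B$. If $V_n$ converges in measure on $(0,c)$ to a function without zeros, then*

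$$(1+\beta)\sin\frac{\pi c}{2B}\le1.$$

**Proof.** Rescale so that $B=\pi/2$, and suppose that the conclusion fails. Choose $c'\in(0,c)$ such that $s=\sin c'$ satisfies $(1+\beta)s>1$. Let $\mathcal S$ be the open strip with the segment $(0,c']$ removed. This domain is simply connected, and $1-s^2/\sin^2\zeta$ avoids $(-\infty,0]$ on it. With the principal square root, define the harmonic function

$$U(z)=-\frac2{\pi s}\operatorname{Re}\int_{c'}^z\sqrt{1-\frac{s^2}{\sin^2\zeta}}\;d\zeta,\qquad z\in\mathcal S.$$

It is symmetric about the real axis and negative on $(c',\pi/2)$. Its boundary values are as follows.

- The integrand is purely imaginary on both sides of the slit, so $U=0$ there.
- The integrand is real on the two vertical lines, so $U$ is locally constant on them away from $0$.
- Near $0$ in the upper quadrant, the integrand is $is/\zeta+O(1)$. Hence $U(z)=\frac2\pi|\arg z|+o(1)$ as $z\to0$, and $U=1$ on the left line.
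- The integrand tends to $1$ exponentially fast as $|\operatorname{Im}\zeta|\to\infty$. Hence $U$ is bounded, and $U=1-1/s>-\beta$ on the right line.

The function $v_n=M_n^{-1}\log|V_n|$ is subharmonic. It is at most $1$ on the strip by the Phragmén–Lindelöf principle, and it tends to $0$ in measure on $(0,c)$. Let $u_n\ge0$ solve the Dirichlet problem on the complement of $[0,c']$ in the Riemann sphere, with the continuous boundary data $\max(v_n,0)$.

The subharmonic function $v_n-U-u_n$ is bounded above on $\mathcal S$. Its upper limit is nonpositive at each boundary point other than $0$ and $\infty$. The extended maximum principle [13, Theorem 3.6.9] allows finitely many exceptional boundary points, so $v_n\le U+u_n$ on $\mathcal S$.

Harmonic measure on a segment is absolutely continuous, as the Joukowski map shows. The boundary data are bounded by $1$ and tend to $0$ in measure. Therefore $u_n(x)\to0$ for each $x\in(c',c)$, and $\limsup v_n(x)\le U(x)<0$ on this interval. This contradicts the convergence of $v_n$ to $0$ in measure. ∎

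**Lemma 5** *Use the notation of (3), with $\Lambda_n>0$.*

*(i) $\Theta_s(\zeta_0)>0$. Moreover, $\operatorname{Re}\Theta_s(\zeta+i0)$ equals $1$ for $\zeta\ge1$, and equals $1-(1-\zeta)/s$ for $\zeta_0\le\zeta<1$.*

*(ii) There are $C,c>0$, depending only on $s$ and $\nu$, with the following property. If $G$ is entire and $|G(\zeta)|\le2\exp(\nu\Lambda_n\max(0,-\operatorname{Re}\zeta))$ for $|\zeta|\le Z$, then*

$$\Big|G(0)-\int_{\zeta_0}^ZG(\zeta)\,\omega_n(\zeta)\,d\zeta\Big|\le Ce^{-c\Lambda_n}.$$

**Proof.** (i) For $x\ge0$, $\operatorname{Re}\arcsin(x+i0)=\arcsin\min(x,1)$. This gives the positivity and the case $\zeta\ge1$. By Fubini's theorem, the real part is absolutely continuous on $[\zeta_0,1]$, with derivative

$$\frac2\pi\int_0^{\sqrt{1-\zeta^2}/s}\frac{du}{\sqrt{1-\zeta^2-s^2u^2}}=\frac1s.$$

(ii) The function $\Theta_s$ is holomorphic off the real half-lines $|\zeta|\ge\zeta_0$. Its boundary values on their two sides are continuous and conjugate. Its real part is at most $1$ and vanishes on the imaginary axis.

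Put $\Phi(\zeta)=\Theta_s(\zeta)-\epsilon\log(1+\zeta)$. Choose $r_0<\min(\zeta_0,1/4)$ such that $\operatorname{Re}\Theta_s'\ge\Theta_s'(0)-\epsilon$ on $|\zeta|\le r_0$, and let $c=\frac\epsilon2\log(1+r_0^2)<1$. Let $\Gamma$ consist of the right half of $|\zeta|=Z$, the segments $\pm i[r_0,Z]$, and the left half of $|\zeta|=r_0$.

On the large half-circle, $\operatorname{Re}\Phi\le1-\epsilon\log Z=-1$. On the segments, $\operatorname{Re}\Phi\le-c$. On the small half-circle, write $u=-\operatorname{Re}\zeta\ge0$. Then

$$\operatorname{Re}\Theta_s(\zeta)\le-(\Theta_s'(0)-\epsilon)u,\qquad\log|1+\zeta|\ge\tfrac12\log(1+r_0^2)-2u.$$

Since $\Theta_s'(0)=\nu+3\epsilon$, this gives $\operatorname{Re}\Phi+\nu u\le-c$. Thus $|Ge^{\Lambda_n\Phi}|\le2e^{-c\Lambda_n}$ on all of $\Gamma$.

Apply the residue theorem to $G(\zeta)e^{\Lambda_n\Phi(\zeta)}/(2\pi i\zeta)$ on the interior of $\Gamma$, slit along $[\zeta_0,Z]$. The pole at $0$ contributes $G(0)$. The two sides of the slit contribute $\int_{\zeta_0}^ZG\,\omega_n$, and $\Gamma$ contributes $O(e^{-c\Lambda_n})$. ∎
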